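# Hypothesis testing for the maximum norm in random geometric graphs of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the dimension of a random geometric graph on the torus usually take the norm as known, and the test of Yuan and Yu assumes the maximum norm. We ask whether this assumption can be checked from subgraph counts of bounded size when the dimension is unknown and unbounded. The answer is yes. We construct three graphs on 73 vertices and a linear combination of their densities that is nonnegative for every norm in every dimension. It vanishes exactly for the maximum norm and its linear images, and we bound it from below in terms of the dimension and the Banach–Mazur distance to the cube. For uniform points, a small radius and a diverging average degree, this gives a consistent test of the norm and a joint test of norm and dimension. Triangles cannot do this: the power of the Yuan–Yu test against some norm of another dimension tends to its level if and only if the null dimension is at least five. The results are theoretical, as the new counts are too expensive to compute in practice.

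**MSC2020:** 62F03, 05C80, 52A21.

**Keywords:** hypothesis test, random geometric graph, maximum norm, subgraph density.

## 1. Introduction

A random geometric graph (RGG) places its nodes at random in a space and joins the pairs that are close. Only the edges are observed, so the geometry has to be inferred from them. On a torus the local geometry has two ingredients, the dimension and the norm.

Most statistical work fixes the norm and studies the dimension. Atamanchuk, Devroye and Lugosi [2] estimate a Euclidean dimension from the clustering coefficient. Under the maximum norm in dimension $m$ this coefficient is $(3/4)^m$. Friedrich, Göbel, Katzmann and Schiller [10] use that value to recover $m$, and Yuan and Yu [20] turn it into an asymptotically normal test. Bangachev and Bresler [4] treat the maximum norm in high dimension. Since the clustering coefficient also depends on the norm, a wrong norm can lead to a wrong dimension.

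In this paper, we ask whether the maximum norm can itself be tested by one finite list of subgraph counts that serves in all dimensions. Forbidden subgraphs do not provide such a list, because every graph on $k$ vertices occurs as an induced subgraph under the maximum norm once $m\ge 2k/3$ [16].

We show that three counts suffice. Their densities satisfy a linear inequality, with equality only for the maximum norm and its linear images. The inequality is quantitative, so the resulting test also allows the dimension to grow with the number of nodes. We also determine exactly when the test of [20] can be misled about the dimension by another norm.

The closest earlier results that we know concern infinite graphs or realizability. Bonato and Janssen [5] and Balister, Bollobás, Gunderson, Leader and Walters [3] show that, among finite-dimensional norms, only the maximum norm makes the random graph on a typical countable dense set unique up to isomorphism. Aamand, Abrahamsen, Knudsen and Rasmussen [1] separate a large class of planar norms by finite graphs, which depend on the norms being compared.

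Our proof starts from Hanner's theorem [13] that only parallelepipeds have a common point in every four pairwise intersecting translates. The main task is to express this property by subgraph densities. For that we borrow the twisting construction of Cai, Fürer and Immerman [6], the equilibrium stresses of rigidity theory [7], and the squares of rooted densities used for finitely forcible graphons [15].

**Notation:** A *body* is a compact convex set $K=-K\subset\mathbb R^m$ with nonempty interior. We write $|K|$ for its volume, $\|\cdot\|$ for the norm with unit ball $K$, and $\|\cdot\|_*$ for the dual norm. Balls $B(x,r)=x+rK$ and circumradii refer to this norm. A *parallelepiped* is an invertible linear image of $Q_m=[-1,1]^m$. We put $(n)_k=n(n-1)\cdots(n-k+1)$, and $\Rightarrow$ denotes convergence in distribution.

## 2. The hypotheses and the proposed tests

**Definition 2.1.** Let $K\subset\mathbb R^m$ be a body, and let $X_1,\dots,X_n$ be independent and uniform on $\mathbb R^m/\mathbb Z^m$. The graph $\mathcal G_n(K,r_n)$ has adjacency matrix
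$$A_{ij}=I[X_i-X_j\in r_nK+\mathbb Z^m],\qquad i\ne j.$$

The model of [20] is the case $K=Q_m$. Put $p_n=r_n^m|K|$. We assume
$$73\,r_nK\cap\mathbb Z^m=\{0\},\qquad np_n\to\infty. \tag{1}$$
Then $p_n$ is the edge probability. For fixed $K$, the first condition holds eventually if $r_n\to0$.

For a connected graph $G$ on $\{1,\dots,k\}$, set $z_1=0$ and define its *density* by
$$t(G,K)=|K|^{-(k-1)}\,\big|\{(z_2,\dots,z_k):\ \|z_a-z_b\|\le1\text{ for all edges }ab\text{ of }G\}\big|.$$
This number lies in $(0,1]$ and is unchanged by invertible linear maps of $K$. It satisfies $t(G,K\times L)=t(G,K)\,t(G,L)$. Let $\tau(K)$ be the density of the triangle, so that $\tau(Q_m)=(3/4)^m$.

We consider the hypotheses
$$H_0:\ K\text{ is a parallelepiped},\qquad H_1:\ K\text{ is not a parallelepiped}, \tag{2}$$
with the dimension unspecified on both sides. We also consider the narrower null $H_0(m_0)$ that $K$ is a parallelepiped of a given dimension $m_0$.

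We first describe what triangles detect. Let $c=(3/4)^{m_0}$ and
$$h_{ijk}=6A_{ij}A_{jk}A_{ki}-2c\,(A_{ij}A_{ik}+A_{ij}A_{jk}+A_{ik}A_{jk}).$$
The statistic of [20] can be written as
$$Z_n=\frac{\sqrt2\,D_n}{n^2\hat\sigma},\qquad D_n=\sum_{i<j<k}h_{ijk},\qquad \hat\sigma^2=\frac1{n^4}\sum_{i,j,k,l\ \mathrm{distinct}}h_{ijk}h_{ijl}.$$

**Proposition 2.2.** *Fix $m_0$.*

*(a) Let $K$ be a fixed body of any dimension, and let $r_n\to0$ and $np_n\to\infty$. If $\tau(K)=(3/4)^{m_0}$, then $Z_n\Rightarrow N(0,1)$. Otherwise $|Z_n|\to\infty$ in probability.*

*(b) A body of dimension other than $m_0$ with $\tau(K)=(3/4)^{m_0}$ exists if and only if $m_0\ge5$.*

Larger subgraphs are therefore needed. In the following construction, the edge colours $1,2,3,4$ only serve as labels.

**Definition 2.3.** Let $T$ be the tree formed by a *hub* and three paths issuing from it. Read from the hub, the edges of these paths have the colours
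$$\text{path 1: }(2,1,3,2,1),\qquad \text{path 2: }(1,2,3,1,2),\qquad \text{path 3: }(3).$$
*Arm $i$* is path $i$ without the hub, and $b_i$ is its leaf. The tree has 12 vertices, and the edge at $b_i$ has colour $i$.

1. For each non-leaf vertex $v$ of $T$ and each of the four colours missing at $v$, join $v$ to a new *private root* by an edge of that colour. This creates 17 private roots. The colours $1,2,3,4$ receive $2,2,4,9$ of them.
2. Add four more roots $y_1,\dots,y_4$. Join $y_j$ to each of $b_1,b_2,b_3$ by an edge of colour $j$.
3. Replace each arm by a *tight* copy and a *loose* copy, both attached to the same roots. The tight leaf is still called $b_i$, and the loose leaf is called $a_i$. Delete the edge from $a_i$ to $y_{i^+}$, where $1^+=2$, $2^+=3$, $3^+=1$.
4. There are eight ways to choose one copy of each arm. For $s\in\{0,1\}$, keep the four choices in which the number of loose copies has parity $s$. Replace the hub by four copies, one for each kept choice. Join each copy to the hub's private root and to the first vertices of its three chosen arms.

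Call the result $F_s$. It has 21 roots and $2\cdot11+4=26$ other vertices. Let $G_{ss'}$ be obtained from disjoint copies of $F_s$ and $F_{s'}$ by identifying corresponding roots.

The graphs $G_{00},G_{01},G_{11}$ are simple and connected, and each has 73 vertices. Define
$$\Gamma(K)=t(G_{00},K)-2\,t(G_{01},K)+t(G_{11},K).$$

We measure departure from $H_0$ in two ways.

- Let $\varepsilon(K)$ be the least $\varepsilon\ge0$ such that any four points with pairwise distances at most 2 lie in a ball of radius $1+\varepsilon$.
- Let $\delta(K)$ be the least $\delta\ge0$ such that $(1-\delta)P\subset K\subset P$ for some parallelepiped $P$. Thus $1/(1-\delta(K))$ is the Banach–Mazur distance from $K$ to the cube.

**Theorem 2.4.** *For every $m\ge1$ and every body $K\subset\mathbb R^m$,*
$$\Gamma(K)\ \ge\ \Big(\frac{\varepsilon(K)}{12}\Big)^{792m}\ \ge\ \Big(\frac{\delta(K)}{24m^5}\Big)^{792m}. \tag{3}$$
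*Moreover, $\Gamma(K)=0$ if and only if $K$ is a parallelepiped.*

In particular, among all bodies of all dimensions, $H_0(m_0)$ is equivalent to the two equations $\Gamma(K)=0$ and $\tau(K)=(3/4)^{m_0}$.

Let $N(G)$ be the number of injective maps from the vertices of $G$ to the nodes that send edges to edges. For $G$ on $k$ vertices, put
$$\hat p=\frac{\sum_{i\ne j}A_{ij}}{(n)_2},\qquad \hat t(G)=\frac{N(G)}{(n)_k\,\hat p^{\,k-1}},\qquad \hat\Gamma_n=\hat t(G_{00})-2\hat t(G_{01})+\hat t(G_{11}).$$
Any statistic is set to zero where it is undefined. The *norm test* for (2) is
$$\text{reject }H_0\quad\text{if}\quad\hat\Gamma_n>n^{-1/2}.$$
It uses neither the dimension nor the radius.

**Theorem 2.5.** *Let $A\sim\mathcal G_n(K_n,r_n)$, where the bodies $K_n\subset\mathbb R^{m_n}$ may vary with $n$, and assume (1).*

*(a) If every $K_n$ is a parallelepiped, the norm test rejects with probability tending to zero.*

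*(b) If $\varepsilon(K_n)>0$ and $m_n\log\big(12/\varepsilon(K_n)\big)\le(\log n)/2000$ for all large $n$, it rejects with probability tending to one. This includes every fixed body that is not a parallelepiped.*

By Minkowski's lattice point theorem, (1) gives $p_n\le(2/73)^{m_n}$, and hence $m_n\le\log n$ for large $n$. So when $\varepsilon(K_n)$ is bounded away from zero, part (b) covers the dimensions allowed by (1) up to a constant factor.

To test $H_0(m_0)$, we add to $Z_n^2$ a term that is negligible under the null. This is the power enhancement device of Fan, Liao and Yao [8].

**Theorem 2.6.** *Fix $m_0$ and a body $K$ of any dimension, and let $r_n\to0$ and $np_n\to\infty$. Put $W_n=Z_n^2+n\hat\Gamma_n^2$. Under $H_0(m_0)$ we have $W_n\Rightarrow\chi_1^2$. For every other $K$ we have $W_n\to\infty$ in probability.*

Rejecting when $W_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_1$ thus has asymptotic level $\alpha$. Its power tends to one against every other fixed norm and dimension.

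**Computation and limitations.** The statistics take polynomial time, with an exponent that does not depend on the dimension. That exponent is too large for practice, and we report no simulations. We do not know the least number of vertices that can replace 73. By Proposition 2.2(b) it is at least four.

## 3. Examples and a remark on real data

Table 1 gives bounds on the triangle density, which are justified in Section 4.1.

**Table 1.** Bounds on $\tau(K)$ for bodies of dimension $m$.

| $m$ | lower bound | upper bound | $\tau(Q_m)$, rounded |
|---|---|---|---|
| 1 | 0.75 | 0.75 | 0.75 |
| 2 | 0.5625 | 0.5866 | 0.5625 |
| 3 | 0.3808 | 0.4688 | 0.4219 |
| 4 | 0 | 0.3798 | 0.3164 |
| $\ge5$ | 0 | 0.3106 | 0.2373 for $m=5$ |

In [20], four networks are assigned dimensions between two and four. By Proposition 2.2, no fixed norm of another dimension is asymptotically accepted at those values.

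The network ENZYMES-g532 is assigned dimension five. Section 4.1 gives an $\ell_q$ norm in dimension six for which $Z_n$ has the same limit as under that null. So the acceptance does not separate dimension five from dimension six unless the norm is known. The statistic $W_n$ separates these two models.

## 4. Proof of main results

We begin with two lemmas.

**Lemma 4.1.** *Assume (1), where $K$ and $m$ may depend on $n$. For a connected graph $G$ on $k$ vertices, $2\le k\le73$, both $N(G)/((n)_kp_n^{k-1})$ and $\hat t(G)$ equal*
$$t(G,K)+O_P\big(1/(n\sqrt{p_n})\big)=t(G,K)+o_P(n^{-1/2}),$$
*uniformly in $K$ and $m$.*

**Proof.** Write $p=p_n$. Removing leaves one at a time shows that a given tree with $e$ edges is present with probability $p^e$.

If a spanning tree of $G$ is present, lift its points to $\mathbb R^m$ along the tree. Any two lifts differ by an element of $(k-1)r_nK$. Since $kr_nK$ contains no nonzero integer point, two of these nodes are adjacent exactly when their lifts differ by an element of $r_nK$. Hence $\mathbb EN(G)=(n)_kp^{k-1}t(G,K)$.

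By translation invariance, the probability of a copy of $G$ does not change when we condition on one of its points. So two copies that share at most one node are independent. If they share $j\ge2$ nodes, their union contains a tree with $2k-j-1$ edges. Therefore, when $np\ge1$,
$$\operatorname{Var}N(G)\le C\sum_{j=2}^kn^{2k-j}p^{2k-j-1}\le C'n^{2k-2}p^{2k-3},$$
with absolute constants $C,C'$. Chebyshev's inequality gives the first claim. Taking $G$ to be an edge gives $\hat p/p=1+O_P(1/(n\sqrt p))$. The second claim follows because $t(G,K)\le1$. ∎

The next lemma is a quantitative form of Hanner's theorem [13]. The averaging in Step 2 is adapted from Lindenstrauss [14].

**Lemma 4.2.** *Every body $K\subset\mathbb R^m$ satisfies $\delta(K)\le2m^5\varepsilon(K)$.*

**Proof.** We may assume $m\ge2$. Define $\varepsilon_N$ like $\varepsilon(K)$, with $N$ points in place of four.

*Step 1. Given $N$ pairwise intersecting balls $B(c_j,\rho_j)$ with all $\rho_j\le R$, some point is within distance $R\varepsilon_N$ of each of them.*

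Let $\beta\ge0$ be least such that the balls $B(c_j,\rho_j+\beta)$ have a common point. We may assume that $\beta>0$ and that this point is 0. Put
$$c_j'=\frac{R+\beta}{\rho_j+\beta}\,c_j.$$
Then $\|c_j'-c_j\|\le R-\rho_j$, so $\|c_i'-c_j'\|\le2R$ for all $i,j$.

Suppose that $\|w-c_j'\|<R+\beta$ for all $j$. Then a small positive multiple of $w$ lies in the interior of every $B(c_j,\rho_j+\beta)$, contrary to the choice of $\beta$. So the points $c_j'$ have circumradius at least $R+\beta$, and $\beta\le R\varepsilon_N$.

*Step 2. For $N\ge4$ we have $\varepsilon_N\le\binom N4\varepsilon(K)$.*

Let $N\ge5$. Let $z_1,\dots,z_N$ have pairwise distances at most 2 and a smallest enclosing ball $B(0,1+\theta)$, with $0<\theta\le1$. For each pair $\{a,b\}$, apply Step 1 with $R=1$ to $B(0,\theta)$ and the balls $B(z_j,1)$, $j\notin\{a,b\}$. This gives a point $w_{ab}$ with
$$\|w_{ab}-z_j\|\le1+\varepsilon_{N-1}+2\theta\,I[j\in\{a,b\}]\qquad\text{for all }j.$$
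The average of the points $w_{ab}$ is within $1+\varepsilon_{N-1}+4\theta/N$ of every $z_j$. Thus $\theta\le\varepsilon_{N-1}+4\theta/N$. Hence $\varepsilon_N\le\frac N{N-4}\varepsilon_{N-1}$, and the claim follows by induction.

*Step 3. Comparison with the cube.*

By John's theorem [19], after a linear map $K$ contains the Euclidean unit ball, and there are contact points $u$ and weights $c_u>0$ with $\sum c_uuu^\top=I$. Each contact point satisfies $\|u\|=1$ and $|\langle u,x\rangle|\le\|x\|$ for all $x$.

As $\sum c_u=m$, every proper subspace has squared Euclidean distance at least $1/m$ from some contact point. So we can choose linearly independent contact points $u_1,\dots,u_m$ with $|\langle u_i,u_j\rangle|\le\sqrt{1-1/m}$ for $i\ne j$. Since $\|\cdot\|$ is at most the Euclidean norm,
$$\|u_i\pm u_j\|\le\sqrt{4-1/m}\le2-\frac1{4m}.$$

Let $R=8m$ and $\beta=R\varepsilon_{m+1}$. Step 2, or $\varepsilon_3\le\varepsilon_4$ when $m=2$, gives $\beta\le m^5\varepsilon(K)$. We may assume $\beta<1$.

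For any signs $\sigma_i$, the ball $K$ and the balls $B(\sigma_iRu_i,R-1)$ intersect pairwise. Step 1 gives a point $z$ with
$$\|z\|\le1+\beta,\qquad \sigma_i\langle u_i,z\rangle\ge1-\beta\quad\text{for all }i.$$
Let $Lx=(\langle u_i,x\rangle)_{i\le m}$, so that $LK\subset Q_m$. Given $a\in\mathbb R^m$, take $\sigma_i$ to be the sign of $a_i$. The support function of $LK$ at $a$ is then at least $\frac{1-\beta}{1+\beta}\sum|a_i|$. Hence $LK\supset\frac{1-\beta}{1+\beta}Q_m$, and $\delta(K)\le2\beta$. ∎

### 4.1. Proof of Proposition 2.2

(a) We follow the method of [20]. Write $p=p_n$ and
$$g(X_1,X_2)=\mathbb E[h_{123}\mid X_1,X_2],\qquad\sigma^2=\mathbb Eg^2,\qquad\Psi(x,y)=\mathbb E[g(x,X_1)g(y,X_1)].$$
For a bounded symmetric kernel of order three, Lemma B.4 of Fan and Li [9] gives $\sqrt2D_n/(n^2\sigma)\Rightarrow N(0,1)$, provided that $\mathbb E[h_{123}\mid X_1]=0$ and
$$\mathbb Eh_{123}^2=o(n\sigma^2),\qquad \mathbb E\Psi(X_1,X_2)^2+n^{-1}\mathbb Eg^4=o(\sigma^4). \tag{4}$$

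The function $g$ vanishes unless $X_2-X_1\equiv r_nx$ for some $x\in2K$. In that case
$$g=p\Big[(6A_{12}-2c)\frac{|K\cap(K+x)|}{|K|}-4cA_{12}\Big].$$
The bracket is a bounded function of $x$ that does not depend on $n$. It is nonzero for $1<\|x\|<2$. So $\sigma^2=\Theta(p^3)$ and $\mathbb Eg^4=O(p^5)$.

Also $\Psi=O(p^3)$, and $\Psi$ vanishes outside a set of measure $O(p)$. Hence $\mathbb E\Psi^2=O(p^7)$. Finally, $\mathbb Eh_{123}^2=O(p^2)$. Since $p\to0$ and $np\to\infty$, (4) holds.

The estimator $\hat\sigma^2$ is a fixed linear combination of terms $N(G)/n^4$ with $G$ connected on four vertices, and $\mathbb Eh_{123}h_{124}=\sigma^2$. By Lemma 4.1, $\hat\sigma^2=\sigma^2+o_P(p^3)$.

Now $\mathbb E[h_{123}\mid X_1]=6p^2(\tau(K)-c)$. If $\tau(K)=c$, the normal limit follows. Otherwise Lemma 4.1 gives $D_n=n^3p^2(\tau(K)-c+o_P(1))$, so $|Z_n|$ has order $n\sqrt p\to\infty$.

(b) Let $w_m$ be the triangle density of the Euclidean ball. Riesz's rearrangement inequality gives $\tau(K)\le w_m$, as noted in [11]. By [2, Lemma 3], the sequence $w_m$ decreases, and $w_m=\frac32\mathbb P(Y\ge\frac14)$ for $Y\sim\mathrm{Beta}(\frac12,\frac{m+1}2)$. Thus
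$$w_2=1-\frac{3\sqrt3}{4\pi},\quad w_3=\frac{15}{32},\quad w_4=1-\frac{9\sqrt3}{8\pi},\quad w_5=\frac{159}{512},\quad w_6=1-\frac{27\sqrt3}{20\pi}.$$
This gives the upper bounds in Table 1.

For the lower bounds, put
$$S(K)=|K|^{-2}\,\big|\{(x,y):K\cap(K+x)\cap(K+y)\ne\emptyset\}\big|.$$
Every such pair has $x,y,x-y\in2K$, so $\tau(K)\ge4^{-m}S(K)$.

Schneider's formulas [17, 18] for symmetric bodies give $S(K)=9$ when $m=2$, and $S(K)=21+\frac34|\Pi K|/|K|^2$ when $m=3$. Here $\Pi K$ is the projection body. The second formula is also the order-two case of [12, Eq. (10)].

In dimension three, Petty's projection inequality and Reisner's inequality for zonoids [19] read
$$|K|^2\,|(\Pi K)^\circ|\le\frac{64}{27},\qquad|\Pi K|\,|(\Pi K)^\circ|\ge\frac{32}3.$$
Hence $|\Pi K|/|K|^2\ge9/2$. We obtain $\tau(K)\ge9/16$ for $m=2$ and $\tau(K)\ge195/512$ for $m=3$.

For $m_0\le4$, the value $(3/4)^{m_0}$ lies outside the interval in every other row of Table 1.

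For $m_0\ge5$, note that $w_6>0.25>(3/4)^5>(3/4)^6$. By continuity in $q\in[2,\infty]$, some $\ell_q$ ball $L\subset\mathbb R^6$ has $\tau(L)=(3/4)^5$. The body $L\times Q_{m_0-5}$ has dimension $m_0+1$ and triangle density $(3/4)^{m_0}$. ∎

### 4.2. Proof of Theorem 2.4

Call a placement of the vertices of $F_s$ in $\mathbb R^m$ *valid* if every edge has length at most one. Given positions $\mathbf r$ of the 21 roots, let $f_s(\mathbf r)$ be the volume of the set of valid placements of the other 26 vertices. No edge joins two roots, so Fubini's theorem gives
$$\Gamma(K)=|K|^{-72}\int\big(f_0(\mathbf r)-f_1(\mathbf r)\big)^2\,d\mathbf r. \tag{5}$$
In this integral, one root is held at an arbitrary fixed position.

**Step 1: parallelepipeds.** First let $K=[-1,1]$, and fix the roots. One of $y_1,y_2,y_3$, say $y_{i^+}$, lies weakly between the other two. The loose leaf $a_i$ is adjacent to those two. So restoring the edge $a_iy_{i^+}$ changes neither $f_0$ nor $f_1$.

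After this edge is restored, exchanging the two copies of arm $i$ is an isomorphism between the two graphs that fixes every root. Hence $f_0=f_1$.

For $K=Q_m$, each $f_s$ is the product of its one-dimensional versions over the coordinates, so again $f_0=f_1$. By (5) and linear invariance, $\Gamma(K)=0$ for every parallelepiped.

We now let $K$ be arbitrary and prove the first inequality in (3). By (5), we may assume that $\varepsilon=\varepsilon(K)>0$. Using the centroid as a centre shows that $\varepsilon\le1/2$. Put
$$\eta=\varepsilon/12\le1/24,\qquad\gamma=\eta^{11}.$$
We will find root positions at which $F_1$ has many valid placements and $F_0$ has none.

**Step 2: a critical configuration.** We claim that there are $x_1,\dots,x_4\in K$ and $d_1,d_2,d_3\in K$ such that the interiors of the balls $B(x_j,1)$ have no common point, and
$$\|x_j-d_i\|\le1-2\eta\qquad(i\le3,\ j\le4,\ j\ne i). \tag{6}$$

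By compactness, there are four points with pairwise distances at most 2 and circumradius $1+\varepsilon$. If three of them have circumradius greater than $1+\varepsilon/2$, keep those three. Otherwise keep all four. The kept set has circumradius at most $3/2$, and deleting any one point lowers its circumradius by at least $\varepsilon/2$.

Translate and rescale the kept points so that $K$ is a smallest enclosing ball, and call them $x_j$. The interiors of the balls $B(x_j,1)$ then have no common point.

For $i\le3$, the kept points other than $x_i$ lie in a ball of radius $1-\varepsilon/3$. Write its centre as $2d_i$. Then $\|d_i\|\le1$, and for these points
$$\|x_j-d_i\|\le\tfrac12\|x_j\|+\tfrac12\|x_j-2d_i\|\le1-\varepsilon/6.$$
If only three points were kept, take $2d_i$ to be the midpoint of the two remaining points, and set $x_4=0$. Then $\|x_4-d_i\|\le1/2$. This proves the claim.

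The open convex set $\prod_j\operatorname{int}B(x_j,1)$ misses the diagonal of $(\mathbb R^m)^4$. By separation, there are linear functionals $\ell_1,\dots,\ell_4$, not all zero, such that $\sum_j\ell_j=0$ and $\sum_j\ell_j(z_j)\le0$ on $\prod_jB(x_j,1)$. Each factor contains 0, so
$$\ell_j(z)\le0\qquad\text{whenever }\|x_j-z\|\le1. \tag{7}$$
Since $\|x_j\|\le1$, this also gives $\ell_j(x_j)=-\|\ell_j\|_*$.

**Step 3: coordinates.** The graphs $F_s$ are bipartite. Call the class containing the hubs *even*. Define reference positions $\pi(v)$ by putting all hubs at 0 and requiring that
$$\pi(w)-\pi(v)=x_j$$
for each edge of colour $j$ with even end $v$ and odd end $w$.

Both copies of an arm receive the same positions. So consistency only has to be checked at the roots $y_j$. It holds because the three arms end at the same point:
$$x_2-x_1+x_3-x_2+x_1=x_1-x_2+x_3-x_1+x_2=x_3.$$

Write an arbitrary placement as $\pi(v)+\xi_v$ for even $v$ and $\pi(v)-\xi_v$ for odd $v$. An edge $vw$ of colour $j$ then has length
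$$\|x_j-\xi_v-\xi_w\|. \tag{8}$$

Define target values at the roots by
$$\xi_v^*=-6\gamma x_j\ \text{ for a private root }v\text{ of colour }j,\qquad \xi^*_{y_j}=2\gamma x_j.$$
Let $\mathcal R$ be the set of root positions with $\|\xi_v-\xi_v^*\|\le\gamma$ at every root.

**Step 4: $f_0=0$ on $\mathcal R$.** The graph $F_0$ has a hub joined to all three tight arms, so it contains a copy of $T$. Select the edges of this copy, its 17 edges to private roots, and the nine edges $b_iy_j$ with $j\ne i$. Each of the 12 vertices of the copy meets exactly one selected edge of each colour.

Suppose that a valid placement exists. By (7) and (8), each selected edge $vw$ of colour $j$ satisfies $\ell_j(\xi_v+\xi_w)\le0$. Add these inequalities. A vertex $v$ of the tree contributes $\sum_j\ell_j(\xi_v)=0$. Hence the total contribution of the roots is at most zero.

On $\mathcal R$, however, a private root of colour $j$ contributes at least $5\gamma\|\ell_j\|_*$, and each colour has at least two private roots. The root $y_j$ meets at most three selected edges, and it contributes at least $-3\gamma\|\ell_j\|_*$ for each. The total is therefore at least
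$$(10-9)\,\gamma\sum_j\|\ell_j\|_*>0,$$
a contradiction.

**Step 5: $f_1\ge|\gamma K|^{26}$ on $\mathcal R$.** We assign a level $\lambda(v)$ to each vertex of $F_1$. Roots and tight leaves have level $\infty$, and hubs have level 5. Any other vertex, at distance $k$ from the hub in $T$, has level $5-k$ on a loose arm and $5+k$ on a tight arm. Finite levels lie between 0 and 9. Every edge other than the edges $b_iy_j$ joins two different levels.

To each vertex $v$ of finite level, assign a colour $\kappa(v)\in\{1,2,3\}$ as follows.

- For a loose leaf $a_i$, take $i^+$. No edge of this colour meets $a_i$.
- For any other loose vertex, take the colour of its arm edge towards the leaf.
- For a hub, take the colour of an edge to a loose arm. Every hub of $F_1$ has such an edge.
- For a tight vertex, take the colour of its edge or edges towards the hubs.

In every case, each edge of colour $\kappa(v)$ at $v$ leads to a vertex of lower level. Set
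$$\xi_v^*=\eta^{\lambda(v)}d_{\kappa(v)}\quad\text{if }\lambda(v)<\infty,\qquad\xi^*_{b_i}=0.$$

Consider an edge $vw$ of colour $j$ with $\lambda(v)<\lambda(w)$. Then $j\ne\kappa(v)$, so (6) and convexity give
$$\|x_j-\xi_v^*\|\le(1-\eta^{\lambda(v)})+\eta^{\lambda(v)}(1-2\eta)=1-2\eta^{\lambda(v)+1}.$$
Also $\|\xi_w^*\|\le\eta^{\lambda(v)+1}$. When $w$ is a root, this holds because $6\gamma\le\eta^{10}$. By (8), the edge has length at most $1-\eta^{10}\le1-2\gamma$.

Each remaining edge $b_iy_j$ has length $\|x_j-2\gamma x_j\|\le1-2\gamma$. So the placement $\xi^*$ stays valid when every vertex is moved by at most $\gamma$. This proves the claim.

**Step 6: conclusion.** In (5), hold one root at its target position and restrict the other 20 to $\mathcal R$. Steps 4 and 5 give
$$\Gamma(K)\ge|K|^{-72}\,|\gamma K|^{20}\,|\gamma K|^{52}=\gamma^{72m}=(\varepsilon/12)^{792m}.$$
Lemma 4.2 gives the second inequality in (3). If $K$ is not a parallelepiped, then $\delta(K)>0$, and so $\Gamma(K)>0$. With Step 1, this completes the proof. ∎

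### 4.3. Proof of Theorem 2.5

Lemma 4.1 gives
$$\hat\Gamma_n=\Gamma(K_n)+o_P(n^{-1/2}). \tag{9}$$
In case (a), Theorem 2.4 gives $\Gamma(K_n)=0$. In case (b), it gives $\Gamma(K_n)\ge n^{-792/2000}\ge n^{-2/5}$. Both conclusions follow from (9).

A fixed body that is not a parallelepiped has $\varepsilon(K)>0$ by Lemma 4.2, so it satisfies the condition in (b). ∎

### 4.4. Proof of Theorem 2.6

Under $H_0(m_0)$, Proposition 2.2 gives $Z_n^2\Rightarrow\chi_1^2$, and (9) gives $n\hat\Gamma_n^2=o_P(1)$.

If $K$ is a parallelepiped of dimension $m\ne m_0$, then $\tau(K)=(3/4)^m\ne c$. Hence $Z_n^2\to\infty$ in probability.

If $K$ is not a parallelepiped, then $\Gamma(K)>0$, and (9) gives $n\hat\Gamma_n^2\to\infty$ in probability. ∎
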